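\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{\textbf{On the logarithmic barrier for closed-form approximations to extremes from Maxwell distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~The known expansions for powered extremes of Maxwell samples have errors that are powers of $1/\log n$. We prove that no fixed closed formula can beat all such powers. Consider a family of distribution functions or of densities, with finitely many parameters, that is definable from the exponential and restricted analytic functions. Its Kolmogorov distance from the law of the maximum is at least $(\log n)^{-K}$ for all large $n$, however the parameters are chosen. The exponent $K$ depends on the family and can be arbitrarily large. For formulas built from arithmetic, $\exp$ and $\log$, a bound of this kind holds on every fixed interval of the normalized variable. For a class of parent laws with gamma-type tails, one explicit constant decides between this barrier and an exponentially small error. In particular, the Maxwell law in dimension $d$ has the barrier exactly when $d$ is odd.
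\end{quote}

\section{Introduction}

The maximum $M_n$ of a sample with Gaussian-type tails approaches the Gumbel law slowly, and many faster approximations have been proposed. For normal samples, Hall \cite{Hall79} proved that the best rate under linear normalization is $1/\log n$. Hall \cite{Hall80} reached $(\log n)^{-2}$ by squaring the maximum, and Cohen \cite{Cohen} reached the same order with a penultimate extreme value law. Zhu and Xiao \cite{ZX} obtained $(\log n)^{-3}$ by a further monotone transformation. Higher-order expansions are due to Nair \cite{Nair} and Zhou and Ling \cite{ZL}, and other changes of scale were studied by Wadsworth et al.\ \cite{WTJ}, Shekhawat \cite{Shek} and Zarfaty et al.\ \cite{ZBK}. The accompanying laws of Piterbarg and Scherbakova \cite{PS} have error $O(1/n)$, but they are built from the exact tail of the parent law.

For Maxwell samples, Liu and Liu \cite{LL} studied the rate under linear normalization. Huang et al.\ \cite{H} expanded the distribution and the density of the normalized power $|M_n|^t$, and found the rates $(\log n)^{-1}$ for $t\ne2$ and $(\log n)^{-2}$ for $t=2$. One may try to improve on this by adding terms, by tuning the constants and the power, or by changing the transformation or the approximating law. To our knowledge, each available lower bound concerns one particular family of approximations.

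This paper gives a lower bound for all of these devices at once. For Maxwell samples, every power of $1/\log n$ can be reached by some closed formula, but each fixed formula stops at a finite power, even when its parameters are optimized separately for each $n$. We also determine which parent laws with gamma-type tails have this barrier.

The closest earlier results are qualitative. Liouville proved that the error function is not elementary (see \cite{Ros}). Van den Dries, Macintyre and Marker \cite[Theorem 5.11]{DMM97} proved that it is not definable in the sense given below. From them we take the idea of playing a divergent asymptotic series against the convergent expansions of definable functions. Their theorem concerns exact representation on an unbounded range. Here the formula only has to be approximately right, on a window that moves with $n$, and its parameters may contain exact values of the error function.

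Let $\{X_n,n\ge1\}$ be independent with common distribution function (cdf) $F$, let $M_n=\max_{i\le n}X_i$, and write $\Lambda(x)=\exp(-e^{-x})$. The Maxwell law has the density (pdf)
\begin{align}\label{maxwell}
f(x)=\sqrt{\frac2\pi}\,\frac{x^2}{\sigma^3}\exp\left(-\frac{x^2}{2\sigma^2}\right),\quad x>0 .
\end{align}

We use two notions of closed formula. A function on $\R^m$ is \emph{elementary} if it is obtained from the coordinates and real constants by finitely many uses of $+$, $-$, $\times$, $u\mapsto1/u$, $\exp$ and $\log$. We set $1/0=0$, and $\log u=0$ for $u\le0$. Real powers, absolute values and definitions by finitely many inequalities are then available.

A \emph{restricted analytic function} is a function that is real analytic near $[-1,1]^m$, cut off to zero outside this cube. A set or function is \emph{definable} if it can be described by a first-order formula in real variables that uses $<$, elementary functions and restricted analytic functions. This is definability in the structure $\R_{\rm an,exp}$. The class is closed under composition, inversion, differentiation, and suprema and infima over definable sets. It contains the Lambert $W$ function, and every analytic function restricted to a compact box inside its domain.

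Throughout, we assume that for large $x$ and $y$
\begin{align}\label{tail}
1-F(x)=Q(\psi(x)),\qquad Q(y)=\int_y^\infty q(u)\,du,\qquad q(y)=y^ae^{-y}A(1/y).
\end{align}
Here $a\in\R$, the power series $A(z)=\sum_{k\ge0}A_kz^k$ converges near $0$, and $A_0>0$. The function $\psi$ is definable and $C^1$, with $\psi'>0$ and $\psi(x)\to\infty$. We write $f=F'$ for large $x$ and put
\begin{align}\label{S}
S=\sum_{k\ge0}\frac{(-1)^kA_k}{\Gamma(k-a)},
\end{align}
where $1/\Gamma$ vanishes at the nonpositive integers. The Maxwell law \eqref{maxwell} satisfies \eqref{tail} with $\psi(x)=x^2/(2\sigma^2)$, $a=1/2$ and $A=2/\sqrt\pi$, so that $S=-1/\pi$.

Define $\beta_n$ and $x_n(s)$ by
\begin{align}\label{norm}
nQ(\beta_n)=1,\qquad x_n(s)=\psi^{-1}(\beta_n+s).
\end{align}
Since $Q(y)\sim q(y)$, we have $\beta_n\sim\log n$ and, locally uniformly in $s$,
\begin{align}\label{conv}
nQ(\beta_n+s)\to e^{-s},\qquad nq(\beta_n+s)\to e^{-s},\qquad F^n(x_n(s))\to\Lambda(s).
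\end{align}

Section 2 contains the auxiliary results, including the key bound for the tail $Q$. The theorems are stated in Section 3, illustrated in Section 4 and proved in Section 5.

\section{Auxiliary results}

We begin with the tail. Put
\[
r_0=A_0,\qquad r_k=A_k-(k-1-a)r_{k-1}\quad(k\ge1),
\]
and
\[
\hat R(z)=\sum_{k\ge0}r_kz^k,\qquad Q_N(y)=y^ae^{-y}\sum_{k<N}r_ky^{-k}.
\]
A power series is called convergent if it converges near the origin.

\begin{lemma}\label{le1}
For each $N\ge1$ we have $Q(y)-Q_N(y)=O(y^{a-N}e^{-y})$ as $y\to\infty$. The series $\hat R$ is convergent if and only if $S=0$, and in that case $Q(y)=y^ae^{-y}\hat R(1/y)$ for large $y$.
\end{lemma}

\noindent\textbf{Proof.} The recursion gives
\[
-Q_N'(y)=y^ae^{-y}\Big\{\sum_{k<N}A_ky^{-k}+(N-1-a)r_{N-1}y^{-N}\Big\}=q(y)+O(y^{a-N}e^{-y}).
\]
Integration proves the first claim. Since $z/\Gamma(z+1)=1/\Gamma(z)$, the recursion also gives
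\[
\frac{(-1)^kr_k}{\Gamma(k-a)}=\sum_{j\le k}\frac{(-1)^jA_j}{\Gamma(j-a)} .
\]
If $S\ne0$, then $|r_k|\sim|S|\,\Gamma(k-a)$ and $\hat R$ diverges.

Let $S=0$, and choose $b$ and $C$ with $|A_j|\le Cb^j$. For $k\ge a+1$,
\[
|r_k|\le\sum_{j>k}|A_j|\frac{\Gamma(k-a)}{\Gamma(j-a)}\le\sum_{j>k}\frac{Cb^j}{(j-k)!}\le Ce^bb^k .
\]
So $\hat R$ converges. The function $y^ae^{-y}\hat R(1/y)$ has derivative $-q$ and vanishes at infinity, hence it equals $Q$. \qed

\medskip
Next we consider the increments
\[
J(y,w)=y^{-a}e^y\{Q(y)-Q(y+w)\}.
\]
Define polynomials $P_k(w)=\sum_{j\le k}r_j\binom{a-j}{k-j}w^{k-j}$. As formal series in $z$,
\begin{align}\label{Pk}
\sum_{k\ge0}P_k(w)z^k=(1+wz)^a\,\hat R\Big(\frac{z}{1+wz}\Big).
\end{align}

\begin{lemma}\label{le2}
For each $V>0$ there is $y_V$ such that $J$ is definable on $\{y\ge y_V,\ |w|\le V\}$. For each $N\ge1$, uniformly in $0\le w\le y$,
\begin{align}\label{Jexp}
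J(y,w)=\sum_{k<N}\{r_k-e^{-w}P_k(w)\}y^{-k}+O(y^{-N}).
\end{align}
\end{lemma}

\noindent\textbf{Proof.} With $z=1/y$,
\[
J(y,w)=\int_0^w(1+uz)^aA\Big(\frac z{1+uz}\Big)e^{-u}\,du .
\]
This is analytic in $(z,w)$ near $[0,1/y_V]\times[-V,V]$ if $y_V$ is large, which proves the first claim. By Lemma \ref{le1},
\[
J(y,w)=\sum_{j<N}r_jy^{-j}\{1-e^{-w}(1+w/y)^{a-j}\}+O(y^{-N}).
\]
Expand $(1+w/y)^{a-j}$ with remainder $O((w/y)^{N-j})$. Since $e^{-w}w^{N-j}$ is bounded, \eqref{Jexp} follows. \qed

\medskip
The following published facts about definable functions will be used.

\begin{itemize}
\item[(F1)] (O-minimality \cite{DM,DMM94}, and its consequences in \cite[Chapters 3, 6, 7]{vdD}.) A definable subset of $\R$ is a finite union of points and intervals. If $u(z;\theta)$ is definable, there is an integer $B$ such that, for every $\theta$, the line splits into at most $B$ points and open intervals, and on each of these intervals $u(\cdot;\theta)$ is $C^1$, monotone and of constant sign. If $Z\subset\R\times\R^p$ is definable, there is a definable map $\theta(y)$ with $(y,\theta(y))\in Z$ whenever the fibre of $Z$ over $y$ is nonempty.
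\item[(F2)] (\cite[Corollary 4.7]{DMM94}.) A definable function of one variable agrees, for large arguments, with a finite composition of elementary and restricted analytic functions.
\item[(F3)] (\cite[Section 9]{DM}.) A definable function of one variable is bounded, for large arguments, by some iterate of $\exp$.
\end{itemize}

Let $\mathcal H$ be the set of germs at $+\infty$ of definable functions of $y$. By (F1), it is an ordered field and each germ has a limit in $[-\infty,\infty]$. Put $\ell_0=y$ and $\ell_{j+1}=\log\ell_j$. If $\omega\in\mathcal H$ tends to $\infty$, then (F3) applied to its inverse shows that $\omega>\ell_l$ for some $l\ge2$.

The next two lemmas expand germs into convergent series of monomials. For $D=0$ they are a form of a known description of $\mathcal H$; see \cite{DMM97} and \cite[Section 2]{KS}. We need a version that also follows a derivation of the coefficients, so we give full proofs. Derivations are a standard tool in functional transcendence; see Ax \cite{Ax}.

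Let $D:\R\to\R$ be a derivation, that is, an additive map with $D(bc)=bDc+cDb$. The choice $D=0$ is allowed. For a real power series $\Phi$ in finitely many variables, let $D\Phi$ be obtained by applying $D$ to each coefficient. Let $\OO_D$ be the class of $\Phi$ for which both $\Phi$ and $D\Phi$ are convergent.

The class $\OO_D$ contains all real polynomials and all convergent series with rational coefficients. It is closed under sums, products and passage to subseries. It is also closed under substitution of series without constant term, because
\[
D(\Phi\circ\Psi)=(D\Phi)\circ\Psi+\sum_i(\partial_i\Phi\circ\Psi)\,D\Psi_i .
\]

A \emph{scale} is a countable divisible multiplicative group $\MM$ of positive germs in $\mathcal H$, containing all $\ell_j$, in which every element other than $1$ tends to $0$ or to $\infty$. Let $\CC_D(\MM)$ be the set of germs
\begin{align}\label{rep}
u=m_0\,\Phi(m_1,\dots,m_k),\qquad m_0,\dots,m_k\in\MM,\quad m_1,\dots,m_k\to0,\quad\Phi\in\OO_D .
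\end{align}
A germ is called \emph{small} if it has such a representation with $m_0=1$ and $\Phi(0)=0$.

Write $m^\nu=m_1^{\nu_1}\cdots m_k^{\nu_k}$. For $\mm\in\MM$, let $u[\mm]$ be the sum of the coefficients $\Phi_\nu$ over all $\nu$ with $m_0m^\nu=\mm$. These $\nu$ are pairwise incomparable in $\mathbb N^k$. The sum is therefore finite by Dickson's lemma, which says that every subset of $\mathbb N^k$ has finitely many minimal elements.

\begin{lemma}\label{le3}
The set $\CC_D(\MM)$ is a ring. The coefficients $u[\mm]$ depend only on $u$ and are linear in $u$. Moreover:

(i) If $u\ne0$, there is a largest $\mm$ with $u[\mm]\ne0$, and $u=u[\mm]\,\mm\,(1+\eta)$ with $\eta$ small. In particular, $u=O(y^{-N})$ implies $u[y^{-j}]=0$ for $j<N$.

(ii) The series $\sum_{j\ge0}u[y^{-j}]z^j$ and $\sum_{j\ge0}D(u[y^{-j}])z^j$ are convergent.
\end{lemma}

\noindent\textbf{Proof.} Closure under products is clear. To add two representations with different prefactors, take out the larger prefactor and adjoin the quotient of the two as a new variable. The coefficients $u[\mm]$ add under this operation.

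Fix a representation \eqref{rep}. The multiplicative relations among the germs $y,m_0,\dots,m_k$ form a subgroup of $\mathbb Z^{k+2}$, which is finitely generated. Hence they all hold on a common half-line. Choose $y_0$ in this half-line so large that $\Phi$ and $D\Phi$ converge absolutely at $(m_1(y_0),\dots,m_k(y_0))$, a point with positive coordinates. Collecting terms gives
\begin{align}\label{summable}
\sum_{\mm:\,u[\mm]\ne0}\big(|u[\mm]|+|D(u[\mm])|\big)\,\mm(y_0)<\infty ,
\end{align}
which proves (ii).

For each $\mm$ with $u[\mm]\neq0$, choose one $\nu(\mm)$ with $m_0m^{\nu(\mm)}=\mm$. By \eqref{summable}, the series $\sum u[\mm]X^{\nu(\mm)}$ belongs to $\OO_D$, and it can replace $\Phi$ in \eqref{rep}. So we may assume that distinct indices in the support of $\Phi$ give distinct germs $m^\nu$.

If now $\Phi=0$, then $u=0$. Otherwise let $\nu^1,\dots,\nu^h$ be the minimal elements of the support. Assigning each index in the support to a minimal element below it, we get
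\[
\Phi=\sum_{i\le h}X^{\nu^i}\Phi_i,\qquad\Phi_i\in\OO_D,\quad\Phi_i(0)\ne0 .
\]
One of the germs $m^{\nu^i}$, say $m^{\nu^1}$, is the largest, and it then exceeds every other $m^\nu$ with $\nu$ in the support. Take out the factor $\Phi_1(0)m_0m^{\nu^1}$ and adjoin the quotients $m^{\nu^i}/m^{\nu^1}$, $i>1$, as new variables. This gives (i), and it shows that $u\ne0$. Applied to the difference of two representations of the same germ, the last statement shows that $u[\mm]$ depends only on $u$. \qed

\medskip
A scale $\MM$ is \emph{$D$-admissible} if $\log\mm\in\CC_D(\MM)$ for every $\mm\in\MM$. An example is the group $\MM_0$ of finite products of rational powers of the $\ell_j$.

\begin{lemma}\label{le4}
(i) Let $\MM$ be $D$-admissible, let $u_1,\dots,u_p\in\CC_D(\MM)$, and let $E$ be elementary. Then $E(u_1,\dots,u_p)\in\CC_D(\MM')$ for some $D$-admissible scale $\MM'\supset\MM$.

(ii) Any finitely many germs of $\mathcal H$ belong to $\CC_0(\MM)$ for some $0$-admissible scale $\MM$.
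\end{lemma}

\noindent\textbf{Proof.} (i) By induction on the formula, it suffices to treat $1/u$, $\log u$ and $e^u$. Each germ has constant sign, so the conventions for $1/0$ and for $\log u$ with $u\le0$ only produce the zero germ. For $u=c\,\mm(1+\eta)$ as in Lemma \ref{le3}, the germs
\[
1/u=c^{-1}\mm^{-1}(1+\eta)^{-1},\qquad\log u=\log c+\log\mm+\log(1+\eta)\quad(c>0)
\]
belong to $\CC_D(\MM)$.

Lemma \ref{le3}(i) also shows that a bounded element of $\CC_D(\MM)$ is a constant plus a small germ. So if $u-\log\mm$ is bounded for some $\mm\in\MM$, then $u-\log\mm=c+\eta$ and $e^u=e^c\,\mm\exp\eta\in\CC_D(\MM)$.

Otherwise $u-\log\mm\to\pm\infty$ for every $\mm\in\MM$. Put $\MM'=\{\mm e^{\rho u}:\mm\in\MM,\ \rho\in\mathbb Q\}$. For $\rho\ne0$,
\[
\log(\mm e^{\rho u})=\rho\,(u-\log\mm^{-1/\rho})\to\pm\infty ,
\]
and this germ lies in $\CC_D(\MM)$. Hence $\MM'$ is a $D$-admissible scale, and it contains $e^u$.

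(ii) Start from $\MM_0$. By (F2) and (i), it remains to show that $\CC_0(\MM)$ is closed under restricted analytic functions. By (F1), the vector of arguments is eventually outside the cube or eventually inside it. In the first case the result is zero. In the second, each argument is a constant plus a small germ, and we substitute the small germs into the Taylor series at the limit point. \qed

\medskip
We can now prove the key bound.

\begin{proposition}\label{key}
Let $S\ne0$, and let $U:\R\times\R^p\to\R$ be definable.

(i) There are $W,K>0$ such that, for all large $y$,
\begin{align}\label{keyineq}
\inf_{\theta\in\R^p}\ \sup_{y\le z\le y+W}|U(z;\theta)-Q(z)|\ge y^{-K}Q(y).
\end{align}

(ii) If $U$ is elementary, then for every $W>0$ there is $K$ such that \eqref{keyineq} holds for all large $y$.
\end{proposition}

\noindent\textbf{Proof.} The left side of \eqref{keyineq} involves $Q$, so we first replace it by a definable quantity. For large $y$ and $w>0$, let $\delta(y,w,\theta)$ be the minimum of $1$ and
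\[
\sup\ y^{-a}e^y\,\big|U(z;\theta)-U(z';\theta)-\{Q(z)-Q(z')\}\big|,
\]
where the supremum is over $y\le z\le z'\le y+w$ with $z'-z\le1$. Put $\delta(y,w)=\inf_\theta\delta(y,w,\theta)$. These functions are nondecreasing in $w$. They are definable by Lemma \ref{le2}, because only steps of length at most one occur.

Suppose that, for given $W$ and $K$, \eqref{keyineq} fails for arbitrarily large $y$. Since $y^{-a}e^yQ(y)\to A_0$, we have
\begin{align}\label{fail}
\delta(y,W)<y^{1-K}
\end{align}
for arbitrarily large $y$. By (F1), \eqref{fail} then holds for all large $y$.

(i) Assume that no pair $(W,K)$ works. By \eqref{fail}, for each integer $k\geq1$ we have $\delta(y,k)<y^{-k}$ for all large $y$. Therefore the definable function
\[
\omega(y)=\sup\{w\in[1,y]:\delta(y,w)<y^{-w}\}
\]
tends to $\infty$. Choose $l\ge2$ with $\ell_l<\omega$, and set $w(y)=\ell_l(y)$. Monotonicity in $w$ gives $\delta(y,w(y))<y^{-w(y)}$ for large $y$. By (F1) there is a definable $\theta(y)$ with $\delta(y,w(y),\theta(y))<y^{-w(y)}$.

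Consider the definable germ
\[
\varphi(y)=y^{-a}e^y\{U(y;\theta(y))-U(y+w(y);\theta(y))\}.
\]
Divide $[y,y+w(y)]$ into at most $w(y)+1$ steps of length at most one. This gives
\[
|\varphi(y)-J(y,w(y))|\le(w(y)+1)\,y^{-w(y)} .
\]
Since $e^{-w(y)}=1/\ell_{l-1}(y)$, it follows from \eqref{Jexp} that, for every $N$,
\[
\varphi=\sum_{k<N}\Big\{r_k-\frac{P_k(\ell_l)}{\ell_{l-1}}\Big\}y^{-k}+O(y^{-N}).
\]

By Lemma \ref{le4}(ii), $\varphi\in\CC_0(\MM)$ for some scale $\MM$. The finite sum above is a linear combination of elements of $\MM$. As $l\ge2$, none of the germs $y^{-k}\ell_l^{\,i}/\ell_{l-1}$ is a power of $y$. Lemma \ref{le3}(i), applied to the remainder, now gives $\varphi[y^{-k}]=r_k$ for all $k$. By Lemma \ref{le3}(ii), $\hat R$ is convergent. This contradicts Lemma \ref{le1}.

(ii) We may take $W\le1$. Assume that no $K$ works. By \eqref{fail}, $\delta(y,W)=O(y^{-N})$ for every $N$. Choose a definable $\theta(y)$ with $\delta(y,W,\theta(y))<\delta(y,W)+e^{-y}$. By Lemma \ref{le4}(ii), its coordinates belong to $\CC_0(\MM)$ for some $0$-admissible scale $\MM$.

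Fix one representation \eqref{rep} for each of these coordinates and for each $\log\mm$, $\mm\in\MM$. Let $\Bbbk\subset\R$ be the field generated by the coefficients of these power series, by $a$, and by all $r_k$. It is countable. For a nonzero polynomial $P$ over $\Bbbk$, the function $s\mapsto P(s,e^{-s})$ is a nonzero entire function and has countably many zeros. So there is $s\in(0,W)$ such that $s$ and $e^{-s}$ are algebraically independent over $\Bbbk$.

Extend $\{s,e^{-s}\}$ to a transcendence basis of $\R$ over $\Bbbk$. The partial derivative with respect to the basis element $e^{-s}$ extends to a derivation $D$ of $\R$ with
\[
D=0\ \text{ on }\Bbbk(s),\qquad D(e^{-s})=1 .
\]
Since $D$ annihilates the power series fixed above, $\MM$ is $D$-admissible and the coordinates of $\theta(y)$ lie in $\CC_D(\MM)$.

The germ
\[
\varphi(y)=y^{-a}e^y\{U(y;\theta(y))-U(y+s;\theta(y))\}
\]
is an elementary function of $y$ and $\theta(y)$. By Lemma \ref{le4}(i), it belongs to some $\CC_D(\MM')$. Also $\varphi(y)=J(y,s)+O(y^{-N})$ for every $N$. Hence \eqref{Jexp} and Lemma \ref{le3}(i) give
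\[
\varphi[y^{-k}]=r_k-e^{-s}P_k(s),\qquad D(\varphi[y^{-k}])=-P_k(s).
\]
By Lemma \ref{le3}(ii), the series \eqref{Pk} with $w=s$ is convergent. Substituting $z=v/(1-sv)$ shows that $\hat R(v)$ is convergent, which again contradicts Lemma \ref{le1}. \qed

\section{Main result}

The first theorem is the uniform barrier. Like the second, it applies to the Maxwell law, for which $S=-1/\pi$.

\begin{theorem}\label{th1}
Let $F$ satisfy \eqref{tail} with $S\ne0$, and let $G:\R\times\R^p\to\R$ be definable. There is $K<\infty$ such that the following hold for all large $n$, simultaneously for all $\theta\in\R^p$.

(i) We have
\[
\sup_x|\Pp(M_n\le x)-G(x;\theta)|\ge(\log n)^{-K}.
\]

(ii) If $G(\cdot;\theta)$ is a probability density, then
\[
\sup_x\Big|\Pp(M_n\le x)-\int_{-\infty}^xG(u;\theta)\,du\Big|\ge(\log n)^{-K}.
\]

(iii) If $G(\cdot;\theta)$ is nondecreasing on an interval that carries $F$, then
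\[
\sup_x|\Pp(G(M_n;\theta)\le x)-\Lambda(x)|\ge(\log n)^{-K}.
\]

Furthermore, if $0\le G\le1$ and $\Theta\subset\R^p$ is nonempty and definable, there is $\kappa\in[0,\infty)$ such that
\begin{align}\label{kappa}
\inf_{\theta\in\Theta}\sup_x|\Pp(M_n\le x)-G(x;\theta)|=(\log n)^{-\kappa+o(1)} .
\end{align}
\end{theorem}

\begin{remark}
The parameters may depend on $n$ in any way; only the formula $G$ is fixed. Once their constants are regarded as parameters, there are finitely many elementary formulas of a given length. So if a sequence of elementary approximations has a uniform error smaller than every power of $1/\log n$, the lengths of the formulas tend to infinity.
\end{remark}

The expansions in \cite{H} are pointwise, and they include densities. The second theorem covers that setting. Define the errors of the cdf and of the pdf on the Gumbel scale by
\begin{align*}
\varepsilon_n(s;\theta)&=F^n(x_n(s))-G(x_n(s);\theta),\\
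\varepsilon_n^*(s;\theta)&=x_n'(s)\,\{nF^{n-1}(x_n(s))f(x_n(s))-G(x_n(s);\theta)\}.
\end{align*}

\begin{theorem}\label{th2}
Let $F$ satisfy \eqref{tail} with $S\ne0$, and let $G:\R\times\R^p\to\R$ be definable.

(i) There are an integer $B$ and numbers $W,K>0$ with the following property. For every $V>0$, all $n\ge n_0(V)$ and all $\theta$, each of the sets
\[
\{|s|\le V:|\varepsilon_n(s;\theta)|\le(\log n)^{-K}\},\qquad\{|s|\le V:|\varepsilon^*_n(s;\theta)|\le(\log n)^{-K}\}
\]
can be covered by $B$ intervals of length $W$.

(ii) Suppose that $G$ is elementary, and that $f$ and $\psi^{-1}$ agree with elementary functions for large arguments, as they do for the Maxwell law. Then (i) holds for every $W>0$, with $K$ and $n_0$ depending on $W$, and with $B$ independent of $W$.
\end{theorem}

\begin{corollary}\label{cor}
Let $F$ be the Maxwell law and let $G$ be elementary. There is an integer $B$ with the following property. Let $t_n>0$, $c_n>0$ and $d_n$ satisfy $\Pp(|M_n|^{t_n}\le c_nx+d_n)\to\Lambda(x)$ for all $x$, and let $\xi_0,\dots,\xi_B$ be distinct real numbers. Then there is $K$ such that, for all large $n$,
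\[
\inf_\theta\max_{0\le i\le B}\big|\Pp(|M_n|^{t_n}\le c_n\xi_i+d_n)-G(\xi_i;\theta)\big|\ge(\log n)^{-K}.
\]
The same holds when the cdf of $(|M_n|^{t_n}-d_n)/c_n$ is replaced by its pdf.
\end{corollary}

The last theorem shows that these results are sharp in three respects. For $k\ge1$, choose $z_k$ so large that \eqref{tail} holds on $[z_k,\infty)$ and $Q_k\circ\psi$ is positive and strictly decreasing there. Put
\[
T_k(x)=-\log Q_k\big(\psi(\max\{x,z_k\})\big).
\]
This transformation is definable and nondecreasing.

\begin{theorem}\label{th3}
Let $F$ satisfy \eqref{tail}.

(i) For every $k\ge1$,
\[
\sup_x|\Pp(T_k(M_n)-\log n\le x)-\Lambda(x)|=\Big(\frac{|r_k|}{e\,r_0}+o(1)\Big)(\log n)^{-k}.
\]

(ii) For every $V>0$ there are a definable $G$ and parameters $\theta_n$ such that $\varepsilon_n(s;\theta_n)=0$ for all $|s|\le V$ and all large $n$.

(iii) If $S=0$, there are a definable one-parameter family of distribution functions $G(\cdot;\theta)$, $\theta>0$, and a number $\rho<1$ such that
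\[
\sup_x|\Pp(M_n\le x)-G(x;n)|\le\rho^n .
\]
\end{theorem}

\begin{remark}
Theorems \ref{th1} and \ref{th3}(iii) give a dichotomy for the laws \eqref{tail}. If $S=0$, some definable family has an exponentially small error. If $S\ne0$, no definable family reaches even the rate $(\log n)^{-\log\log\log n}$, on any subsequence.
\end{remark}

\begin{remark}
Part (i) is the classical use of the Mills series; compare \cite{Hall80,ZX}. It shows that $K$ must depend on the family. Part (ii) shows that Theorem \ref{th2}(ii) fails for general definable families. In particular, Theorem \ref{th1} cannot be derived from an obstruction on one fixed window.
\end{remark}

\begin{remark}
Our proof is by contradiction and gives no numerical value of $K$ for a given formula. Theorem \ref{th1}(iii) makes no claim about non-monotone transformations.
\end{remark}

\section{Examples}

\noindent\textbf{Families of approximations.} The expansions of \cite{H}, continued to any fixed order, are elementary in $x$, $t$, $\sigma$ and the norming constants. So are the generalized extreme value laws, their Box--Cox versions \cite{WTJ}, and mixtures of a fixed number of such laws. Theorem \ref{th1} also covers transformations that are defined implicitly, for example through the Lambert function. Its part (ii) covers the normal, lognormal, gamma and log-gamma families, whose densities are elementary once the normalizing constant is treated as a parameter.

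\medskip
\noindent\textbf{The Maxwell law.} Here $|r_k|/r_0=(2k-3)!!/2^k$, with $(-1)!!=1$. For instance, with $y=x^2/(2\sigma^2)$ large,
\[
T_3(x)=y-\frac12\log y-\log\frac2{\sqrt\pi}-\log\Big(1+\frac1{2y}-\frac1{4y^2}\Big).
\]
The Kolmogorov distance between the law of $T_3(M_n)-\log n$ and $\Lambda$ is asymptotic to $\frac3{8e}(\log n)^{-3}$.

\medskip
\noindent\textbf{Other dimensions.} The speed of a particle in dimension $d$ has pdf proportional to $x^{d-1}e^{-x^2/(2\sigma^2)}$. Then $a=d/2-1$ and $A=1/\Gamma(d/2)$, so
\[
S=\frac{\sin(\pi d/2)}{\pi}.
\]
The barrier holds exactly for odd $d$. For even $d$ and $x>0$, the cdf of $M_n$ is the elementary function $\{1-e^{-y}\sum_{j<d/2}y^j/j!\}^n$.

More generally, a pdf proportional to $x^{d-1}e^{-(x/\sigma)^\nu}$ on $(0,\infty)$, with real $d,\nu>0$, has $S=\sin(\pi d/\nu)/\pi$. The normal and lognormal laws have $S=1/(2\pi)$, so Theorems \ref{th1} and \ref{th2} apply to them as well.

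\medskip
\noindent\textbf{The relativistic Maxwell law.} In the Maxwell--J\"uttner gas at temperature $\tau$, the Lorentz factor has pdf proportional to $x\sqrt{x^2-1}\,e^{-x/\tau}$ on $(1,\infty)$. Take $\psi(x)=x/\tau$, $a=2$ and $A(z)=A_0\sqrt{1-\tau^2z^2}$. The terms of \eqref{S} with $k\le2$ or with $k$ odd vanish, and all others are negative. Hence the barrier holds at every temperature.

\medskip
\noindent\textbf{An exceptional perturbation.} Let $f(x)$ be proportional to $x^2\exp(-x^2/2-v^2/(2x^2))$ on $(0,\infty)$, where $v\ge0$. With $\psi(x)=x^2/2$ we have $a=1/2$ and $A(z)=A_0e^{-v^2z/4}$. Therefore
\[
S=A_0\sum_{k\ge0}\frac{(v^2/4)^k}{k!\,\Gamma(k-1/2)}=\frac{A_0}{2\sqrt\pi}\,(v\sinh v-\cosh v).
\]
The barrier holds for every $v$ except the unique positive root of $v\tanh v=1$. At that root an exponentially small error is attainable.

\section{Proof of main result}

We write $L=\log n$. Functions that are given only on a half-line are extended to $\R$ by zero, or by their elementary formula when they have one.

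\medskip
\noindent\textbf{Proof of Theorem \ref{th2}.} We convert an approximation to the law of $M_n$ into an approximation to $Q$. With $x=\psi^{-1}(z)$, put
\begin{align*}
U(z;\theta,\lambda)&=1-\exp\{\lambda\log G(x;\theta)\},\\
U^*(z;\theta,\lambda,\mu)&=1-\exp\{\lambda\log(\mu\,G(x;\theta)/f(x))\}.
\end{align*}
Both functions are definable, and both are elementary under the assumptions of (ii). Let $W$ and $K_0$ be such that Proposition \ref{key} holds for both. In case (ii), $W$ can be prescribed. Set $K=K_0+1$.

Fix $V$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $\theta$. By \eqref{conv}, $F^n(x_n(s))\ge c$ for $|s|\le V$ and large $n$. If $|\varepsilon_n(s;\theta)|\le L^{-K}$ for such an $s$, the mean value theorem for $v\mapsto v^{1/n}$ on $[c/2,2]$ gives
\begin{align}\label{root}
|U(\beta_n+s;\theta,1/n)-Q(\beta_n+s)|\le Cn^{-1}L^{-K}.
\end{align}
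For the pdf, the identity $x_n'(s)f(x_n(s))=q(\beta_n+s)$ gives
\[
F^{n-1}(x_n(s))-\frac{G(x_n(s);\theta)}{nf(x_n(s))}=\frac{\varepsilon_n^*(s;\theta)}{nq(\beta_n+s)} .
\]
The denominator on the right is at least $c$, by \eqref{conv}. Hence $|\varepsilon^*_n(s;\theta)|\le L^{-K}$ implies \eqref{root} for $U^*$, with $\lambda=1/(n-1)$ and $\mu=1/n$. From here the two cases are identical, and we treat the first.

Wherever $U$ is differentiable in $z$, we have $\partial_z(U-Q)=\partial_zU+q$, and this function is definable on a half-line. Apply (F1) to $U$ and to $\partial_zU+q$. For all values of the parameters, the half-line splits into at most $B$ points and open intervals on which $U-Q$ is monotone. The number $B$ depends only on $G$ and $F$.

Let $Z$ be the first set in the theorem. Suppose that $s,s'\in Z$, that $s'-s\ge W$, and that $\beta_n+s$ and $\beta_n+s'$ lie in the same piece. Put $y=\beta_n+s$. By monotonicity and \eqref{root},
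\[
\sup_{y\le z\le y+W}|U(z;\theta,1/n)-Q(z)|\le Cn^{-1}L^{-K_0-1}.
\]
But $y\sim L$ and $Q(y)\ge c/n$. For large $n$, independently of $\theta$, this contradicts \eqref{keyineq} with exponent $K_0$. So each of the pieces meets $\beta_n+Z$ in a set of diameter at most $W$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.} For $u>0$ define the elementary families
\[
G_1(u;\theta,t,c,d)=G\Big(\frac{u^t-d}{c};\theta\Big),\qquad G_2=\frac{tu^{t-1}}{c}\,G_1 .
\]
Let $B$ be given by Theorem \ref{th2}(ii) for both. Put
\[
s_n(x)=\frac{(c_nx+d_n)^{2/t_n}}{2\sigma^2}-\beta_n .
\]
Then $\Pp(|M_n|^{t_n}\le c_nx+d_n)=F^n(x_n(s_n(x)))$, so \eqref{conv} and monotonicity give $s_n(x)\to x$. Each $s_n$ is convex or concave, hence also $s_n'(x)\to1$.

The error of the cdf at $x$ equals $\varepsilon_n(s_n(x))$ for the family $G_1$. The error of the pdf equals $s_n'(x)\varepsilon_n^*(s_n(x))$ for the family $G_2$. Take $W$ smaller than half the least gap between the $\xi_i$, and take $V>\max_i|\xi_i|$. For large $n$, the $B+1$ points $s_n(\xi_i)$ lie in $[-V,V]$ and cannot be covered by $B$ intervals of length $W$. Theorem \ref{th2}(ii) gives the claim, after increasing $K$ by one. \qed

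\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.} (i) Put $H_k(x;t)=\Lambda(T_k(x)-\log t)$ for real $t>0$. We first show that
\begin{align}\label{Hk}
\sup_x|F^n(x)-H_k(x;n)|=\Big(\frac{|r_k|}{e\,r_0}+o(1)\Big)L^{-k}.
\end{align}
We have $nQ(\beta_n/2)=n^{1/2+o(1)}$. By monotonicity, both $F^n(x)$ and $H_k(x;n)$ are therefore $O(\exp(-n^{1/3}))$ for $x\le\psi^{-1}(\beta_n/2)$.

For larger $x$, put $y=\psi(x)$ and $v=nQ(y)$. Then $F^n(x)=(1-v/n)^n=e^{-v}+O(1/n)$ uniformly. By Lemma \ref{le1},
\[
H_k(x;n)=e^{-v(1-\eta(y))},\qquad\eta(y)=\Big(\frac{r_k}{r_0}+o(1)\Big)y^{-k}.
\]
So $|e^{-v}-H_k(x;n)|\le CL^{-k}ve^{-v/2}$ for all $y\ge\beta_n/2$. When $y-\beta_n$ is bounded, this difference equals $(|r_k|/r_0+o(1))L^{-k}ve^{-v}$. Since $ve^{-v/2}$ vanishes at $0$ and at $\infty$, and $\max_vve^{-v}=1/e$, we obtain \eqref{Hk}.

Finally, $\Pp(T_k(M_n)\le T_k(x))=F^n(x)$ for $x\ge z_k$, and $T_k$ maps $[z_k,\infty)$ onto $[T_k(z_k),\infty)$. Below the level $T_k(z_k)-\log n$, both distribution functions in (i) are exponentially small. This proves (i).

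(ii) For large $\beta$, $\lambda\geq2$ and $|\psi(x)-\beta|\le V$, put
\[
G(x;\beta,\lambda)=\big|1-\lambda^{-1}+\beta^ae^{-\beta}J(\beta,\psi(x)-\beta)\big|^\lambda ,
\]
and let $G=0$ elsewhere. This function is definable by Lemma \ref{le2}. By \eqref{norm}, $G(x_n(s);\beta_n,n)=F^n(x_n(s))$ for $|s|\le V$.

(iii) By Lemma \ref{le1}, $F$ is definable on some half-line $[x_1,\infty)$. Put $G(x;\theta)=F(x)^\theta$ for $x\ge x_1$, and $G=0$ otherwise. The claim holds with $\rho=F(x_1)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.} Let $B,W,K$ be given by Theorem \ref{th2}(i), and take $V=BW$. The interval $[-V,V]$ cannot be covered by $B$ intervals of length $W$. Hence, for large $n$ and every $\theta$, there is $s\in[-V,V]$ with $|\varepsilon_n(s;\theta)|>L^{-K}$. This proves (i).

For (iii), apply the same argument to the definable family $\Lambda(G(x;\theta))$. At the resulting point $x=x_n(s)$, monotonicity gives
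\[
\Pp(G(M_n;\theta)<G(x;\theta))\le F^n(x)\le\Pp(G(M_n;\theta)\le G(x;\theta)).
\]
As $\Lambda$ is continuous, the distance in (iii) is at least $|F^n(x)-\Lambda(G(x;\theta))|$.

For (ii), put $\tau=L^{-K-1}$ and suppose that the distance in (ii) is at most $\tau^2$. Let
\[
\gamma(s)=x_n'(s)\,G(x_n(s);\theta),\qquad h_n(s)=nq(\beta_n+s)\{1-Q(\beta_n+s)\}^{n-1},
\]
so that $\varepsilon_n^*=h_n-\gamma$. The integral of $h_n-\gamma$ over any subinterval of $[-V-1,V+1]$ is at most $2\tau^2$ in absolute value. On $[-V-1,V+1]$ we also have $|h_n'|\le C$, by \eqref{conv} and $q'=O(q)$.

The function $\gamma(s)$ is a definable function of $(\beta_n+s,\theta)$. By (F1), it is monotone between at most $B'$ exceptional points, where $B'$ does not depend on $n$ or $\theta$. Let $|s|\le V$, and suppose that $[s-\tau,s+\tau]$ contains no exceptional point. Then $\gamma(s)$ lies between the averages of $\gamma$ over $[s-\tau,s]$ and over $[s,s+\tau]$. Each of these averages differs from $h_n(s)$ by at most $(2+C)\tau$.

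For large $n$, it follows that $|\varepsilon_n^*(s;\theta)|\le L^{-K}$ on a subset of $[-V,V]$ of measure at least $2V-2B'\tau>BW$. This contradicts Theorem \ref{th2}(i). So (ii) holds with the exponent $2K+2$. We take the largest of the three exponents obtained.

It remains to prove \eqref{kappa}. Denote its left side by $\Delta_n$, so that $L^{-K}\le\Delta_n\le1$ by (i). Fix an integer $k>K$ and put
\[
\tilde\Delta(t)=\inf_{\theta\in\Theta}\sup_x|H_k(x;t)-G(x;\theta)| .
\]
This is a definable function of the real variable $t$. By \eqref{Hk}, $|\Delta_n-\tilde\Delta(n)|=O(L^{-k})=o(\Delta_n)$. By (F1), $\tilde\Delta(t)>0$ for all large $t$, and the definable function $-\log\tilde\Delta(t)/\log\log t$ has a limit $\kappa$ as $t\to\infty$. Evaluating this limit along the integers gives $0\le\kappa\le K$ and \eqref{kappa}. \qed

\end{document}
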